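# Likely Paths and the Rate of Universal Learning in Context-Tree Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast one can learn to control a finite-alphabet process whose kernel is an unknown context tree, assuming that the optimal average cost does not depend on the initial history. Suppose that bounds $L$, $D$ and $B$ are given on the number of contexts, their length, and the span of the value function. Let $M(\theta)$ count the strings of length at most $D$ that a controller can produce with probability at least $\theta$, and let $R(T)=\sup_\theta\min\{\theta T,\sqrt{\theta TM(\theta)}\}$. We give a polynomial-time scheme with regret $\tilde O(L(B+D)R(T))$. Conversely, for every kernel of finite diameter, adjoining one unknown side bet forces regret $R(T)$, up to losses polynomial in $D$ and the diameter. For kernels bounded away from zero, with contexts made of actions and observations and a nonconstant cost on observations, we determine the best exponent of $T$ compatible with polynomial dependence on $L$. It exceeds $1/2$, and it is approached by schemes that are told nothing about the tree. It falls to $1/2$ if the optimal action is unique by a fixed margin.**

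## I. Introduction

Universal data compression is cheap when the source is simple. If the next symbol depends on the past through one of $L$ contexts, then not knowing the contexts or their statistics costs $O(L\log T)$ bits over $T$ symbols, however long the contexts are [3], [4]. Farias, Moallemi, Van Roy and Weissman [1], [2] carried universality from compression to control. Their Lempel-Ziv schemes attain the optimal average cost for a Markov process of unknown order. The guarantee is asymptotic, and they suggested in [1] that a rate might be provable for systems with few likely paths. We make this notion precise and prove both a rate and a converse. We first describe the model.

Let $\mathbb X$, $\mathbb A$ and $\mathbb Y$ be finite sets, with $|\mathbb Y|\ge2$. At time $t$ the controller takes an action $A_t\in\mathbb A$, observes $X_t\in\mathbb X$, and pays $g(A_t,X_t)\in[0,1]$. The symbol $Y_t=\varphi(A_t,X_t)\in\mathbb Y$ is then appended to the history $H_t=(\ldots,Y_{t-2},Y_{t-1})$. The functions $g$ and $\varphi$ and the initial history $H_1$ are known. Given the past, $X_t$ has law $P(\cdot|H_t,A_t)$.

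We suppose that there is a finite set of strings, called *contexts*, such that every history $h$ ends in exactly one context $u(h)$, and $P(\cdot|h,a)$ depends on $h$ only through $u(h)$. Neither the contexts nor $P$ is known. The length $K$ of the longest context is the order of the process. The choice $\varphi(a,x)=(a,x)$ gives the model analyzed in [1]. The choice $\varphi(a,x)=x$ gives the special case raised at the end of that paper.

*Assumption 1:* The optimal long-term average cost $\lambda^*$ is the same from every initial history.

We measure a policy by its regret,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T g(A_t,X_t)-T\lambda^*.$$
Throughout, $L,D,B\ge1$ denote upper bounds on the number of contexts, on $K$, and on the span of the value function of Section II. Since $K<L$, one may always take $D=L$.

The *reach* $q(w)$ of a string $w$ is the largest probability, over initial histories and policies, that the next $|w|$ symbols spell $w$. We count likely paths by
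$$M(\theta)=\#\{w:\ |w|\le D,\ q(w)\ge\theta\},$$
and we set
$$R(T)=\sup_{0<\theta\le1}\min\left\{\theta T,\ \sqrt{\theta T\,M(\theta)}\right\}.\tag{1}$$
The minimum in (1) has the form of the regret of a bandit with $M(\theta)$ arms and $\theta T$ pulls. The empty string has reach 1, so $R(T)\ge\sqrt T$. Splitting the supremum at $\theta=T^{-1/(s+1)}$ shows that, for $c,s\ge1$,
$$M(\theta)\le c\,\theta^{-s}\ \text{ for all }\theta\quad\Longrightarrow\quad R(T)\le\sqrt c\;T^{s/(s+1)}.\tag{2}$$

*Example 1:* Let $Y_t$ be the output of a memoryless channel $W$ with input $A_t$, where every $W(y|a)<1$. The rest of $X_t$ may depend on a long stretch of past outputs. Let $s\ge1$ solve
$$\sum_y\max_aW(y|a)^s=1.$$
Then $q(w)^s$ is the probability of $w$ under an i.i.d. source, so $M(\theta)\le(D+1)\theta^{-s}$. The strings whose reach first falls below $\theta$ form a complete prefix code, so there are at least $\theta^{-s}$ of them. Hence $M(\theta)\ge\theta^{-s}/|\mathbb Y|$ once $D$ exceeds a multiple of $\log(1/\theta)$. If $D$ is a large multiple of $\log T$, then $R(T)=T^{s/(s+1)}$ up to logarithms. A useless channel gives $\sqrt T$. At the other extreme, a noiseless channel gives $R(T)=T$ as soon as $D\ge\log_2T$.

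Our results are as follows.

1) Under Assumption 1, a polynomial-time scheme that is given $L$, $D$, $B$ and $T$ has regret $\tilde O(L(B+D)R(T))$ (Theorem 1). It is not given $M$. It needs no resets, no positivity of the kernel, and no separation between the laws at different contexts.

2) For every kernel of finite diameter, adjoining an unknown side bet leaves $M$ unchanged and forces regret $R(T)$, up to losses polynomial in $D$ and the diameter (Theorem 2).

3) In the model of [1], with $P\ge p>0$ and a nonconstant cost on observations, the infimum of the exponents of $T$ compatible with polynomial dependence on $L$ is $s/(s+1)$, where $s>1$ is given by (10) (Theorem 3). If the optimal action is unique by a margin, the exponent is $1/2$ (Theorem 4).

Several lines of earlier work are related. Context-tree weighting has been used for control in [5], [6], with asymptotic guarantees. Methods that select among state representations [7], [8] have regret $\tilde O(\sqrt T)$, with constants polynomial in the number and size of the candidates. In our setting these constants are exponential in $K$. Such bounds can be better than Theorem 3 for a fixed environment at horizons exponential in $K$. Our concern is with bounds that hold uniformly in $K$, and Theorem 3 shows that no $\sqrt T$ bound can in general have a constant polynomial in $L$.

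Automata learning gives guarantees for episodic problems whose states are statistically distinguishable [9]. The decision-estimation coefficient [10] and coverability [11] control regret for general episodic model classes, although not through efficient algorithms. Our reach is a relative of coverability. Slower than parametric rates caused by memory appear in off-policy evaluation in [12].

We borrow several tools. The estimator is Rissanen's [3], in a form close to that of Belloni and Oliveira [13], and Lemma 2 adapts their bound to the controlled case. Optimism and the choice between exploring and exploiting come from [14], [15]. The Hellinger change of measure is used as in [10], and Lemma 6 follows the usual bandit argument [16].

Section II reviews the case of a known kernel. Sections III and IV present and analyze the scheme. Section V proves the converse, and Section VI treats positive kernels. We close with some open questions. Logarithms are natural. The letter $C$ denotes a constant that may change from line to line and depends only on the alphabet sizes, except where stated.

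## II. Classical Solution

The *state* of a history is its longest suffix that is a prefix of some context, the whole context included. The state determines the context, and together with the next symbol it determines the next state (cf. [17]). There are at most $1+LK\le L^2$ states. When $P$ is known we therefore have a finite Markov decision problem.

Assumption 1 is equivalent to the existence of a function $J$ of the state that solves Bellman's equation [18]. Writing
$$\Delta(h,a)=\sum_xP(x|h,a)\big[g(a,x)+J(h\varphi(a,x))\big]-J(h)-\lambda^*,$$
this equation says that $\min_a\Delta(h,a)=0$ for every $h$. We say that the span is at most $B$ if $J$ can be chosen with $0\le J\le B$. Then $0\le\Delta\le2B$. For stopping times $\sigma\le\sigma'$ of finite mean, telescoping gives
$$\Big|\mathbb E\sum_{\sigma<t\le\sigma'}\big[g(A_t,X_t)-\lambda^*-\Delta(H_t,A_t)\big]\Big|\le B.\tag{3}$$

We will also use the vanishing discount argument [18]. Let $J_\alpha$ be the optimal $\alpha$-discounted cost. If $J_\alpha(h')-J_\alpha(h)\le B$ for all $\alpha<1$ and all $h,h'$, then Assumption 1 holds and the span is at most $B$.

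The number of likely paths can often be bounded one step at a time.

*Lemma 1:* Suppose that $\sum_y\max_a\Pr(Y_t=y\,|\,H_t=h,A_t=a)^s\le1$ for every $h$. Then $M(\theta)\le(D+1)L^2\theta^{-s}$.

*Proof:* Let $q_h(w)$ be the largest probability of spelling $w$ from $h$. It is a product of one-step maxima, so $\sum_{|w|=k}q_h(w)^s\le1$ for every $k$. It depends on $h$ only through the state. Hence $\sum_{|w|\le D}q(w)^s\le(D+1)L^2$. ∎

## III. A Universal Scheme

Any rarely seen string might be a context at which the estimated kernel is wrong. There are exponentially many such strings, but at most $L$ of them are contexts. Our scheme therefore divides time into phrases and is optimistic about only one string in each phrase. It charges itself a fee for starting a phrase and awards itself a prize for making progress on that string. It also chooses when the phrase ends.

Fix a horizon $T\ge\max(2,D)$, and set
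$$\ell=8(|\mathbb X|+4)\log(T+1),\qquad n=\lceil\sqrt T\,\rceil,\qquad m=L|\mathbb A|,\qquad \Gamma=D+13B\sqrt\ell.$$
Let $d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. Total variation is at most $d$, and $d^2\le\mathrm{KL}$. The quantities below are computed at the start of a phrase and held fixed until it ends.

*The model.* For $|w|\le D$, let $N(w,a)$ count the earlier times at which the history ended in $w$ and the action was $a$. Let $N(w,a,x)$ count those at which $x$ was then observed. Put
$$\hat P(x|w,a)=\frac{N(w,a,x)+1}{N(w,a)+|\mathbb X|},\qquad r(w,a)=\frac1{\sqrt{1+N(w,a)}}.$$
A string $v$ with $|v|\le D$ is *settled* for $a$ if
$$d\big(\hat P(\cdot|v,a),\hat P(\cdot|w,a)\big)\le2\sqrt\ell\,r(w,a)$$
for every $w$ of length at most $D$ that ends in $v$. Strings of length $D$ are settled, and so are strings with $N(v,a)=0$. The model is $Q(\cdot|h,a)=\hat P(\cdot|v,a)$, where $v$ is the shortest suffix of $h$ that is settled for $a$.

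*Plans and targets.* A *plan* is a deterministic rule for choosing actions, together with a stopping time $\tau\in\{1,\ldots,n\}$. A *target* is a pair $(w,a)$ with $|w|\le D$ such that either $w$ is empty, or deleting the oldest symbol of $w$ leaves a string $w'$ with $N(w',a)>0$. Step $i$ of a phrase is a *hit* if $i>D$, the history ends in $w$, and the action is $a$. The *progress* of the phrase is
$$Z=\min\{1,\ r(w,a)\cdot(\text{number of hits})\}.$$
Writing $g_i$ for the cost at step $i$, the *score* of a plan and a target is
$$\frac{\mathbb E_Q\left[\sum_{i\le\tau}g_i+\Gamma-4m\Gamma Z\right]}{\mathbb E_Q[\tau]}.$$

---

**Algorithm 1** Learning with one target per phrase.

Input: $T,L,D,B$
$t\leftarrow1$, $N(\cdot)\leftarrow0$
**while** $t\le T$ **do**
  compute $Q$, $r$ and the targets from the counts
  pick a plan and a target whose score, starting from $H_t$, is within $\Gamma/n$ of the minimum
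  follow the plan until it stops, after $\tau$ steps
  update the counts, and set $t\leftarrow t+\tau$
**end while**

---

Algorithm 1 uses polynomially many arithmetic operations. There are at most $|\mathbb A|+TD|\mathbb Y|$ targets, and every pair $(v,a)$ used by $Q$ is among them. For a fixed target and a number $\lambda$, minimizing $\mathbb E_Q[\sum_{i\le\tau}(g_i-\lambda)+\Gamma-4m\Gamma Z]$ is a finite-horizon dynamic program. Its state consists of the step, the number of hits, and the longest suffix of the history that is a prefix of some target string. Bisection on $\lambda$ then finds the required score.

## IV. Analysis

Put $\epsilon(h,a)=r(u(h),a)$. Call $Q$ *accurate* if
$$d\big(Q(\cdot|h,a),P(\cdot|h,a)\big)\le3\sqrt\ell\,\epsilon(h,a)\qquad\text{for all }h,a.$$

*Lemma 2:* With probability at least $1-1/T$, the model is accurate in every phrase.

*Proof:* Fix $t\le T$ and $k\le D$. Let $w$ be the last $k$ symbols of $H_t$, and let $a=A_t$. If $w$ ends in a context $u$, then the observations at the visits to $(w,a)$ from time $t$ on form an initial segment of an i.i.d. sequence with law $P(\cdot|u,a)$. By the method of types [19], the empirical law of the first $N\le T$ terms has divergence greater than $\ell/(8N)$ from this law with probability at most
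$$(N+1)^{|\mathbb X|}e^{-\ell/8}\le(T+1)^{-4}.$$
Take a union bound over $t$, $k$ and $N$, which costs at most $1/T$. Every visited pair $(w,a)$ is covered by the time of its first visit.

Outside this event, the squared Hellinger distance from the empirical law to $P(\cdot|u,a)$ is at most $\ell/(4(N+1))$. Its squared distance to $\hat P(\cdot|w,a)$ is at most their $\ell_1$ distance, which is at most $2|\mathbb X|/(N+1)\le\ell/(4(N+1))$. Thus, whenever $w$ ends in a context $u$,
$$d\big(\hat P(\cdot|w,a),P(\cdot|u,a)\big)\le\sqrt\ell\,r(w,a).$$
This also holds when $N(w,a)=0$, since $d\le\sqrt2$.

As $r(u,a)\le r(w,a)$, every context is settled. The string $v$ that defines $Q(\cdot|h,a)$ is therefore a suffix of $u(h)$. Apply the definition of settled with $w=u(h)$, and then the triangle inequality. ∎

Within a phrase, let $\epsilon_i$ and $\Delta_i$ be the values of $\epsilon$ and $\Delta$ at step $i$, and put $F=\sum_{i\le\tau}\Delta_i$. The next lemma shows that a single target provides enough optimism.

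*Lemma 3:* If $Q$ is accurate, the chosen plan and target satisfy
$$\mathbb E_Q F\le\Gamma\,\mathbb E_Q\Big[4mZ+\frac{5\tau}n+\sum_{i\le\tau}\epsilon_i\Big].$$

*Proof:* Since $g+J$ takes values in $[0,2B]$, accuracy gives
$$\Big|\sum_xQ(x|h,a)\big[g(a,x)+J(h\varphi(a,x))\big]-J(h)-\lambda^*-\Delta(h,a)\Big|\le6B\sqrt\ell\,\epsilon(h,a).\tag{4}$$
Write $S=\sum_{i\le\tau}(g_i-\lambda^*)$.

Consider the plan that always takes an action with $\Delta=0$, and that stops when the sum of $\epsilon_i$ over steps $i>D$ reaches 1, or else at step $n$. This sum never exceeds 2. Bounding the first $D$ terms of $S$ by 1 and using (4) for the rest,
$$\mathbb E_QS\le D+B+12B\sqrt\ell\le\Gamma.$$

Assign a target to each context $u$ and action $a$. If $(u,a)$ is a target, use it. Otherwise use $(w,a)$, where $w$ is the shortest suffix of $u$ with $N(w,a)=0$. In both cases, every visit to $(u,a)$ after step $D$ is a hit, with weight at least $r(u,a)$. So, on the event that the sum reaches 1, the values of $Z$ for these at most $m$ assigned targets add up to at least 1.

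If that event has $Q$-probability at least $1/2$, some target has $\mathbb E_QZ\ge1/(2m)$, and its score with this plan is at most $\lambda^*$. Otherwise $\mathbb E_Q\tau\ge n/2$, and every target has score at most $\lambda^*+4\Gamma/n$ with this plan.

The chosen pair therefore has score at most $\lambda^*+5\Gamma/n$. For that pair,
$$\mathbb E_QS+\Gamma\le\Gamma\,\mathbb E_Q[4mZ+5\tau/n].$$
Finally, (4) gives $\mathbb E_QF\le\mathbb E_QS+B+6B\sqrt\ell\,\mathbb E_Q\sum_{i\le\tau}\epsilon_i$, and both $B$ and $6B\sqrt\ell$ are at most $\Gamma$. ∎

We now pass from the model to the true kernel. The model may mix very slowly, so we use the nonnegativity of $F$ in place of any mixing property. For the analysis, let the last phrase run to completion, so that there are at most $2T$ steps in all. Index the phrases by $c$, and put $G=\sum_cF_c$. By (3),
$$\mathrm{Reg}(t)\le\mathbb EG+B\qquad\text{for all }t\le T.\tag{5}$$

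*Lemma 4:* Under Algorithm 1,
$$\mathbb EG\le C\,\Gamma L\Big(\mathbb E\sum_cZ_c+\ell^3\sqrt T\Big).\tag{6}$$

*Proof:* Condition on the start of a phrase in which $Q$ is accurate. Let $\mathbf P$ and $\mathbf Q$ be the laws of the phrase under the two kernels, and put $V=\min\{1,\sum_{i\le\tau}\epsilon_i^2\}$. The inequality $y\le2z+2(\sqrt y-\sqrt z)^2$ shows that, for any two laws $\mu,\nu$ and any $f\ge0$,
$$\mathbb E_\mu f\le2\,\mathbb E_\nu f+2\|f\|_\infty\,d^2(\mu,\nu).\tag{7}$$

We first claim that
$$d^2(\mathbf P,\mathbf Q)\le C\ell^2\,\mathbb E_PV.\tag{8}$$
For $0\le z\le e^\ell$ we have $z\log z-z+1\le9\ell(\sqrt z-1)^2$. Indeed, the left side is at most $(z-1)^2$ when $z\le4$, and at most $\ell z$ when $z>4$. Since $Q\ge1/(T+|\mathbb X|)\ge e^{-\ell}$, the one-step divergence $\mathrm{KL}(P\|Q)$ at step $i$ is at most $81\ell^2\epsilon_i^2$.

Let $\sigma$ be the first step at which the running sum of $\epsilon_i^2$ reaches 1, or $\tau$ if there is none. Then $\sum_{i\le\sigma}\epsilon_i^2\le2V$. By the chain rule, the laws $\mathbf P'$ and $\mathbf Q'$ of the phrase cut at $\sigma$ satisfy $d^2(\mathbf P',\mathbf Q')\le162\ell^2\,\mathbb E_PV$. The cut does not change paths with $\sigma=\tau$, and the event $\{\sigma<\tau\}$ is determined by the cut path. Hence, by (7),
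$$d^2(\mathbf P,\mathbf Q)\le d^2(\mathbf P',\mathbf Q')+\mathbf P(\sigma<\tau)+\mathbf Q(\sigma<\tau)\le3d^2(\mathbf P',\mathbf Q')+3\mathbf P(\sigma<\tau).$$
As $\mathbf P(\sigma<\tau)\le\mathbb E_PV$, this proves (8).

Next, $\sum_{i\le\tau}\epsilon_i\le\tau/n+nV$. This follows from $\epsilon\le1/n+n\epsilon^2$ if $V<1$, and from $\tau\le n$ if $V=1$. So Lemma 3 gives $\mathbb E_QF\le\mathbb E_Qf$, where
$$f=\Gamma(4mZ+6\tau/n+nV).$$
Both $F$ and $f$ lie in $[0,C\Gamma(m+n)]$. Apply (7) to $F$, then to $f$ with the laws exchanged, and use (8):
$$\mathbb E_PF\le C\Gamma\,\mathbb E_P\big[mZ+\tau/n+\ell^2(m+n)V\big].\tag{9}$$

We sum (9) over phrases. Suppose that a phrase visits a context-action pair $k$ times, and that the pair's earlier count is $N$. Its contribution to $V$ is at most
$$\min\Big\{1,\frac k{1+N}\Big\}\le2\log\frac{1+N+k}{1+N}.$$
These terms telescope, so $\sum_cV_c\le2m\log(2T+1)$. Also $\sum_c\tau_c/n\le2\sqrt T$. By Lemma 2, phrases with an inaccurate model contribute at most $4B$ to $\mathbb EG$. This proves (6) when $L\le\sqrt T$. When $L>\sqrt T$, it follows from $G\le4BT$. ∎

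It remains to bound the total progress. This is the only place where likely paths enter.

*Lemma 5:* However the plans and targets are chosen, $\mathbb E\sum_cZ_c\le C\ell\,R(T)$.

*Proof:* Condition on the start of a phrase with target $(w,a)$. A hit at step $i>D$ requires that the phrase reach step $i-|w|\ge1$, and that the $|w|$ symbols from that step on spell $w$. Its probability is thus at most $q(w)\Pr(\tau\ge i-|w|)$. So the expected number of hits is at most $q(w)\,\mathbb E\tau$.

Let $\theta=2^{-j}$ with $0\le j\le\lceil\log_2T\rceil$, and consider the phrases whose target has $\theta\le q(w)<2\theta$. Let $k_\theta$ be their total number of hits. Then $\mathbb Ek_\theta\le4\theta T$, and their total progress is at most $k_\theta$.

We also have a second bound. If a target has had $k_0$ hits in earlier phrases and now has $k$, then $N(w,a)\ge k_0$ and
$$Z\le\min\Big\{1,\frac k{\sqrt{1+k_0}}\Big\}\le3\big(\sqrt{k_0+k}-\sqrt{k_0}\big),$$
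as one checks separately for $k\le k_0+1$ and $k>k_0+1$. Telescope for each target, and apply the Cauchy-Schwarz inequality over the at most $|\mathbb A|M(\theta)$ targets. The total progress of these phrases is at most $3\sqrt{|\mathbb A|M(\theta)k_\theta}$.

By Jensen's inequality, their expected progress is at most
$$\min\big\{4\theta T,\ 6\sqrt{|\mathbb A|\theta TM(\theta)}\big\}\le CR(T).$$
There are at most $C\ell$ values of $\theta$. All remaining targets have $q(w)<1/T$, and together they receive at most 2 hits in expectation. ∎

Combining (5) with Lemmas 4 and 5, and recalling that $R(T)\ge\sqrt T$, we obtain our main bound.

*Theorem 1:* Suppose that Assumption 1 holds, with at most $L$ contexts, order at most $D$, and span at most $B$. Under Algorithm 1, for every $t\le T$,
$$\mathrm{Reg}(t)\le C\,L(B+D)\,R(T)\log^4T.$$

## V. A Converse

We start with a lemma on environments that hide one favorable set among many costly ones. By the mean cost of a pair $(h,a)$ we mean $\sum_xP(x|h,a)g(a,x)$.

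*Lemma 6:* Let $P_0,\ldots,P_I$ satisfy Assumption 1 with span at most $B$, and let $\lambda_0,\ldots,\lambda_I$ be their optimal costs. Let $U_1,\ldots,U_I$ be disjoint sets of history-action pairs. Suppose that, for some $\delta,\rho,\kappa>0$ and every $i\ge1$:

(i) $P_i=P_0$ outside $U_i$, and $\mathrm{KL}(P_0\|P_i)\le\kappa\delta^2$ on $U_i$;

(ii) the mean cost under $P_0$ is at least $\lambda_0$ everywhere, and at least $\lambda_0+\delta$ on $U_i$;

(iii) the mean cost under $P_i$ is at least $\lambda_0-\delta$ on $U_i$, and $\lambda_i\le\lambda_0-\rho\delta$.

Then every policy has, in one of these environments,
$$\mathrm{Reg}(T)\ge\min\Big\{\frac I{8\kappa\delta},\ \frac{\rho\delta T}{16}\Big\}-B-1.$$

*Proof:* Let $b$ be the minimum above, and let $n_i$ be the number of visits to $U_i$ by time $T$. We may suppose that the regret under $P_0$ is less than $b$. By (ii), some $i$ has $\mathbb E_0n_i\le b/(\delta I)$.

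By (i) and the chain rule, the divergence between the laws of the first $T$ steps under $P_0$ and $P_i$ is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Markov's inequality gives $\Pr_0(n_i\ge\rho T/4)\le1/4$. Therefore $\Pr_i(n_i<\rho T/4)\ge1/2$.

Let $\sigma$ be the first time at which the number of visits to $U_i$ is at least $\rho T/4$, or $T$ if this does not occur by then. We have $\mathbb E_i\sigma\ge T/2$. By (i)–(iii), the regret under $P_i$ up to time $\sigma$ is at least
$$\delta\big(\rho\,\mathbb E_i\sigma-\rho T/4-1\big)\ge\rho\delta T/4-1.$$
By (3), the regret after $\sigma$ is at least $-B$. ∎

A kernel of order $K$ has *diameter* at most $D_0$ if, from any history, any prescribed last $K$ symbols can be reached in expected time at most $D_0$. A memoryless kernel has diameter 0.

A *side-bet extension* of a kernel is obtained as follows. With each action, the controller also declares whether it bets. Each observation carries one more bit, conditionally independent of the rest, and this bit is the cost. Its mean is $1/2$ when there is no bet, and may depend on the history when there is one. The map $\varphi$ ignores both the bet and the bit. The functions $q$, $M$ and $R$ are therefore unchanged.

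*Theorem 2:* Let $P$ have $L_0$ contexts, order at most $D$, and diameter at most $D_0$. For every $T$ and every policy, even one that knows $P$, there is a side-bet extension of $P$ in which
$$\mathrm{Reg}(T)\ge\frac{R(T)}{C(D+D_0)}-(D+D_0+1).$$
This extension satisfies Assumption 1, with at most $L_0+D|\mathbb Y|$ contexts, order at most $D$, and span at most $D+D_0$.

*Proof:* Choose $\theta$ attaining at least half the supremum in (1). There are $I\ge M(\theta)/(D+1)$ strings $w_1,\ldots,w_I$ of a common length at most $D$, each with reach at least $\theta$. Put
$$\delta=\tfrac14\min\big\{1,\sqrt{M(\theta)/(\theta T)}\big\}.$$
Under $P_0$, every bet has mean cost $1/2+\delta$. Let $U_i$ consist of the bets placed when the history ends in $w_i$. Under $P_i$, these bets have mean cost $1/2-\delta$ instead. This adds at most $D|\mathbb Y|$ contexts. Conditions (i) and (ii) hold with $\lambda_0=1/2$ and $\kappa=16$.

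To bound the span, start from $h'$, reach the last $K$ symbols of $h$, and then imitate the optimal policy for $h$. The symbols now have the same law as they do from $h$, and so do the costs after $D$ further steps. Hence $J_\alpha(h')\le J_\alpha(h)+D_0+D$.

Under $P_i$, repeat the following cycle. Reach a history from which $w_i$ can be spelled with probability $q(w_i)$, try to spell it, and bet once if successful. Each cycle has expected length at most $D_0+D+1$ and ends in a favorable bet with probability at least $\theta$. So (iii) holds with $\rho=\theta/(D_0+D+1)$.

Finally, $M(\theta)/\delta\ge4\sqrt{\theta TM(\theta)}\ge2R(T)$ and $\theta\delta T\ge R(T)/8$. Lemma 6 completes the proof. ∎

For a fixed kernel of finite diameter, and $D$ at most polylogarithmic in $T$, Theorems 1 and 2 agree up to logarithmic factors. This holds whatever the growth of $M$.

The factor $L$ in Theorem 1 cannot be replaced by a smaller power that is valid for all alphabets. To see this, let the observations be fair bits and let $\varphi(a,x)=(a,x)$. This is Example 1 with $s=1+\log_2|\mathbb A|$. Let a side bet be favorable exactly when the last $j$ actions form a hidden word, so that we may take $L=2^j|\mathbb Y|$ and $D=B=j$. Lemma 6, with $I=T=|\mathbb A|^j$, $\delta=1/4$ and $\rho=1/(j+1)$, gives regret at least $T/(Cj)-j-1$. Up to logarithms, this exceeds $R(T)$ by a factor $L^{(s-1)/(s+1)}$, and the exponent tends to 1 as $|\mathbb A|$ grows.

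## VI. Positive Kernels

We now return to the model of [1], with no side bets. Let $\varphi(a,x)=(a,x)$ and $|\mathbb X|,|\mathbb A|\ge2$. Fix $0<p<1/|\mathbb X|$. In this section, constants may depend on $p$.

*Assumption 2:* $P(x|h,a)\ge p$ for all $x$, $h$ and $a$.

No observation can then have probability above $\bar p=1-(|\mathbb X|-1)p$. Define $s>1$ by
$$|\mathbb A|\left(\bar p^{\,s}+(|\mathbb X|-1)p^s\right)=1.\tag{10}$$

*Lemma 7:* Under Assumption 2, $M(\theta)\le(D+1)L^2\theta^{-s}$. Moreover, Assumption 1 holds with span at most $CL^C$.

*Proof:* By convexity and (10), $\sum_{a,x}P(x|h,a)^s\le1$. So Lemma 1 gives the first claim.

For the second, run two copies of the process from $h$ and $h'$. Both use the actions that are $\alpha$-discount optimal for the first. Let $j=\lceil\log_{|\mathbb X|}(2L)\rceil$. By Assumption 2, we can couple each of the first $j$ steps so that, with probability $|\mathbb X|p$, both copies receive the same fresh uniform observation. Condition on this happening $j$ times. Afterwards, give both copies the same observation whenever their contexts agree.

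After $i\ge j$ common symbols, the contexts can differ only if these $i$ symbols form a proper suffix of a context. There are fewer than $L$ such strings, and each has conditional probability at most $|\mathbb X|^{-j}$. So the copies share their first $j+L$ symbols with probability at least $\pi=\frac12(|\mathbb X|p)^j$, and they are then in the same state.

Writing $b=\max J_\alpha-\min J_\alpha$, we obtain $b\le j+L+(1-\pi)b$. Thus $b\le(j+L)/\pi\le CL^C$. ∎

*Theorem 3:* Consider the environments that satisfy Assumption 2 and have at most $L$ contexts.

(a) For each $0<\eta\le1$ there is a polynomial-time scheme, which is given none of $L$, $K$, $p$ and $T$, such that in every such environment and for every $T$,
$$\mathrm{Reg}(T)\le C\left(T^{s/(s+1)+\eta}+L^C\right).$$
Here $C$ may also depend on $\eta$.

(b) Suppose that $g$ is a nonconstant function of the observation alone. Let $\beta<s/(s+1)$ and $c>0$. No scheme, even one that is given $L$ and $T$, has $\mathrm{Reg}(T)\le cL^cT^\beta$ for all $L$, all $T$, and all such environments.

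*Proof:* (a) Restart Algorithm 1 on successive epochs of length $T_i=2^i$, setting all three of its input bounds to $\Lambda_i=\lceil T_i^{\eta/4}\rceil$. By Lemma 7, these bounds are valid except in initial epochs of total length at most $CL^C$. In a valid epoch, complete or not, Theorem 1, Lemma 7 and (2) bound the regret by
$$C\Lambda_i^{7/2}\,T_i^{s/(s+1)}\log^4T_i\le CT_i^{s/(s+1)+\eta}.$$
Now sum over the epochs.

(b) Choose a law $\mu$ on $\mathbb X$ with all entries above $p$. Take it so close to $(\bar p,p,\ldots,p)$ that the solution $s'$ of $|\mathbb A|\sum_x\mu(x)^{s'}=1$ has $s'/(s'+1)>\beta$. Let $\lambda_0$ be the mean cost under $\mu$. For some fixed $\delta>0$ there are laws $\mu^+$ and $\mu^-$, with entries above $p$, whose mean costs are $\lambda_0+\delta$ and $\lambda_0-\delta$. Name two of the actions 0 and 1.

Put $\theta=T^{-1/(s'+1)}$, and let $\mu(w)$ be the product of $\mu$ over the observations in $w$. Consider the strings at which $\mu(w)$ first falls below $\theta$. Each has $\mu(w)\ge p\theta$ and length at most some $j=O(\log T)$. They form a complete prefix code. The weights $\mu(w)^{s'}$ are their probabilities under an i.i.d. source on $\mathbb Y$ whose actions are uniform, so these weights sum to 1.

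Let $k=\lceil\log_2(2j)\rceil$. The strings containing $k$ consecutive actions 1 have total weight at most $j2^{-k}\le1/2$. Each weight is below $\theta^{s'}$. So there are $I\ge\theta^{-s'}/(2j)$ strings $w_1,\ldots,w_I$ of a common length that contain no such run.

Under $P_0$, the observation has law $\mu^+$ when the current action and the previous $k-1$ are all 1, and law $\mu$ otherwise. Let $U_i$ consist of the pairs $(h,1)$ in which $h$ ends in $w_i$ followed by $k$ symbols with actions $0,1,\ldots,1$. Under $P_i$, the law on $U_i$ is $\mu^-$ instead. Conditions (i) and (ii) of Lemma 6 hold with a constant $\kappa$.

Under $P_i$, repeat the following cycle. Play 0, then the actions of $w_i$, then 0. Then play $k$ ones if the observations matched $w_i$, and $k$ zeros otherwise. A run of $k$ ones is completed only at the end of a successful cycle, and that step lies in $U_i$. So (iii) holds with $\rho=p\theta/(j+k+2)$.

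Each environment has at most $|\mathbb Y|^k(1+j|\mathbb Y|)$ contexts, which is polylogarithmic in $T$. By Lemma 7, so is its span. Since $\theta^{-s'}=\theta T=T^{s'/(s'+1)}$, Lemma 6 gives regret at least $T^{s'/(s'+1)}$ divided by a power of $\log T$. For large $T$ this exceeds $cL^cT^\beta$. ∎

For binary alphabets and $p=1/4$, the exponent $s/(s+1)$ is about $0.72$. With a known tree, the problem is a Markov decision problem with at most $L^2$ known states, and the usual exponent is $1/2$ [15]. Ignorance of the tree thus changes the exponent in control, whereas in compression it changes only lower-order terms.

The environments in part (b) have many optimal policies, while [1] assumes that the optimal policy is unique. When uniqueness holds by a margin, Algorithm 1 benefits without being told.

*Theorem 4:* Suppose that Assumption 2 holds, and that the inputs $L$, $D$ and $B$ are valid bounds. Suppose also that, at every history, all actions but one have $\Delta(h,a)\ge\gamma$, where $0<\gamma\le1$. Under Algorithm 1,
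$$\mathrm{Reg}(T)\le\left(\frac{CLBD\log T}{\gamma}\right)^{C}\sqrt T.$$

*Proof:* Fix an integer $j\ge0$. Call a hit on $(w,a)$ *irregular* if an action with $\Delta>0$ was taken while spelling the part of $w$ before its last $j$ symbols. Call it *regular* otherwise.

One such action can be responsible for irregular hits at no more than $D$ later steps. Each of them requires $j$ prescribed observations after that action. The expected number of such actions is at most $\mathbb EG/\gamma$. So the expected number of irregular hits is at most $D\bar p^{\,j}\,\mathbb EG/\gamma$, and each adds at most 1 to the total progress.

Let $q^*(w)$ be the largest probability, over initial states, that the optimal policy spells the first $(|w|-j)_+$ symbols of $w$. Then
$$\sum_{|w|\le D}q^*(w)\le b,\qquad\text{where } b=(D+1)L^2|\mathbb Y|^j.$$
So at most $b/\theta$ strings have $q^*(w)\ge\theta$. The proof of Lemma 5 applies to the regular hits with $q^*$ in place of $q$. By (2), their expected total progress is at most $C\ell\sqrt{bT}$.

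Lemma 4 now gives, for a constant $C_0$,
$$\mathbb EG\le C_0\Gamma L\left(D\bar p^{\,j}\,\mathbb EG/\gamma+\ell^3\sqrt{bT}\right).$$
Take the least $j$ with $C_0\Gamma LD\bar p^{\,j}\le\gamma/2$. The first term is then absorbed into the left side, and $|\mathbb Y|^j\le(C\Gamma LD/\gamma)^C$. The result follows from (5). ∎

By Lemma 7, one may take $D=L$ and $B=CL^C$. The coefficient of $\sqrt T$ is then polynomial in $L$, $1/\gamma$ and $\log T$, whatever the order of the process.

## VII. Future Directions

We have bounded the regret of learning an unknown context tree by the number of likely paths, and shown that this number cannot in general be avoided. Several questions are left open.

1) What is the exact dependence on $L$ and $B$ for a given kernel? Our upper and lower bounds agree only up to polynomial factors in these quantities.

2) Can the slack $\eta$ in Theorem 3(a) be replaced by logarithmic factors, with no knowledge of $L$ and with polynomial dependence on it?

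3) Algorithm 1 solves many dynamic programs in each phrase. Can its regret be attained with nearly constant work per step, as in the Lempel-Ziv schemes of [1], [2]?

4) Is there a corresponding theory for kernels of infinite order that are well approximated by small trees?

## References

[1] V. F. Farias, C. C. Moallemi, B. Van Roy, and T. Weissman, "A universal scheme for learning," in *Proc. IEEE International Symposium on Information Theory*, 2005.

[2] V. F. Farias, C. C. Moallemi, B. Van Roy, and T. Weissman, "Universal reinforcement learning," *IEEE Transactions on Information Theory*, vol. 56, no. 5, 2010.

[3] J. Rissanen, "A universal data compression system," *IEEE Transactions on Information Theory*, vol. 29, no. 5, 1983.

[4] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Transactions on Information Theory*, vol. 41, no. 3, 1995.

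[5] J. Veness, K. S. Ng, M. Hutter, W. Uther, and D. Silver, "A Monte-Carlo AIXI approximation," *Journal of Artificial Intelligence Research*, vol. 40, 2011.

[6] C. E. Thornton, R. M. Buehrer, H. S. Dhillon, and A. F. Martone, "Universal learning waveform selection strategies for adaptive target tracking," arXiv:2202.05294, 2022.

[7] O.-A. Maillard, P. Nguyen, R. Ortner, and D. Ryabko, "Optimal regret bounds for selecting the state representation in reinforcement learning," in *Proc. ICML*, 2013.

[8] R. Ortner, M. Pirotta, A. Lazaric, R. Fruit, and O.-A. Maillard, "Regret bounds for learning state representations in reinforcement learning," in *Proc. NeurIPS*, 2019.

[9] A. Ronca, G. Paludo Licks, and G. De Giacomo, "Markov abstractions for PAC reinforcement learning in non-Markov decision processes," in *Proc. IJCAI*, 2022.

[10] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

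[11] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade, "The role of coverage in online reinforcement learning," in *Proc. ICLR*, 2023.

[12] Y. Hu and S. Wager, "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," arXiv:2110.12343, 2021.

[13] A. Belloni and R. I. Oliveira, "Approximate group context tree," *Annals of Statistics*, vol. 45, no. 1, 2017.

[14] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[15] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *Journal of Machine Learning Research*, vol. 11, 2010.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, 2002.

[17] A. Martín, G. Seroussi, and M. J. Weinberger, "Linear time universal coding and time reversal of tree sources via FSM closure," *IEEE Transactions on Information Theory*, vol. 50, no. 7, 2004.

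[18] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, 3rd ed. Belmont, MA: Athena Scientific, 2007, vol. 2, ch. 4.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, Theorem 11.2.1.
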